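\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bH}{\bm{H}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{Almost Sure Stationarity of Blind Beamforming:\\ A Cubed Gradient Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai, Li, and Shen recently proposed a gradient bandit algorithm that configures an intelligent reflecting surface (IRS) from signal-to-noise ratio (SNR) measurements alone. Their main theorem states that, under Robbins--Monro learning rates, the gradient of the expected SNR tends to zero almost surely. The proofs of this type of statement known to us require a martingale convergence theorem, an analysis of the excursions of the gradient between two levels, or both. We give a self-contained proof that requires neither. It consists of one Taylor expansion used twice: first for the expected SNR, and then for the cube of a partial derivative. The first use produces a convergent series, and the second shows that this series dominates the increments of the cube. We also recover the finite-time rate of the algorithm, restoring a missing constant, and extend the argument to stochastic gradient ascent with unbounded noise.
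\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{n} intelligent reflecting surface (IRS) strengthens a wireless link by adjusting the phase shifts of many reflective elements (REs). \emph{Blind beamforming} \cite{arun,ren} selects these phase shifts from received power measurements, without estimating any channel. Lai, Li, and Shen \cite{lai} do so by running the gradient bandit algorithm \cite{williams,sutton} at every RE, a scheme that they call \emph{gradient sampling}. Their main theorem \cite[Theorem~1]{lai} asserts that the iterates are asymptotically first-order stationary with probability one. This work simplifies its proof:
\begin{itemize}
\item We prove the theorem under its original hypotheses, using only Taylor's formula and the fact that a nonnegative random series with finite expectation converges almost surely. The key observation is that the \emph{cube} of each partial derivative has absolutely summable increments.
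\item We show that the simplification is not tied to the softmax model. With one truncation, it covers any objective that is bounded above and has a Lipschitz gradient, under a second-moment condition on the noise.
\end{itemize}

The proof in \cite{lai} checks the hypotheses of a general theorem of Bertsekas and Tsitsiklis \cite[Proposition~3]{bt}, which carries the difficulty. Orabona \cite{orabona} gives a much shorter analysis of stochastic gradient methods, in which the accumulated noise is controlled by martingale convergence and a lemma on real sequences then excludes oscillation. This approach is extended to momentum methods in \cite{liu}, and a related one underlies the unified theorem in \cite{milzarek}. As for the gradient bandit update itself, \cite{multiplayer} proves smoothness and finite-time stationarity in a more general multi-player model. A finite-time bound, however, controls the best or the average iterate, and does not by itself give a limit along a trajectory.

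Two shorter routes are available in the setting of \cite{lai}, and they are the closest to ours. Because the updates are bounded, one can follow Li and Orabona \cite[proof of Theorem~1]{liorabona} and finish with a lemma of Alber, Iusem, and Solodov \cite{alber}. Because the higher derivatives are bounded, one can instead follow Bottou \cite{bottou98}, who expands the squared gradient norm and invokes quasi-martingale convergence; see \cite{bcn} for a version in expectation. We borrow the idea of a second expansion from Bottou. The cube comes from control theory, where Tao \cite{tao} shows that a square-integrable function $u$ with bounded derivative tends to zero by integrating $(u^3)'=3u^2u'$; see also \cite{farkas}. Our contribution is to combine these two ideas, after which no auxiliary convergence result is needed. We are not aware of an earlier stochastic gradient proof that does so. Table~\ref{tab:compare} compares the arguments.

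\begin{table}[t]
\caption{Tools Used to Obtain the Almost Sure Limit}
\label{tab:compare}
\centering
\renewcommand\arraystretch{1.4}
\footnotesize
\begin{tabular}{|l||c|c|}
\hline
\textbf{Proof} & \textbf{Martingale} & \textbf{Excursion}\\
 & \textbf{convergence} & \textbf{argument}\\
\hline\hline
Lai--Li--Shen \cite{lai}, through \cite{bt} & yes & yes\\
\hline
Orabona \cite{orabona}, Li--Milzarek \cite{milzarek} & yes & yes\\
\hline
Li--Orabona \cite{liorabona}, through \cite{alber} & no & yes\\
\hline
Bottou \cite{bottou98} & yes & no\\
\hline
This work & no & no\\
\hline
\end{tabular}
\end{table}

\textit{Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbf 1\{\cdot\}$ for an indicator. A superscript $t$ is a block index. The expectation conditioned on the history before block $t$ is $\E_t[\cdot]$. The constants $C$ and $C'$, and those implied by $O(\cdot)$, depend on neither $t$ nor the sample path.

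\section{System Model}
\label{sec:model}

We adopt the setting of \cite{lai}. The IRS has $N$ REs, and each RE takes its phase shift from $\Phi_K=\{2\pi k/K:k=0,\ldots,K-1\}$. With fixed channels $h_0,\ldots,h_N\in\mathbb C$, transmit power $P$, and noise power $\sigma^2$, a configuration $\bth\in\Phi_K^N$ earns the reward
\begin{equation}
\SNR(\bth)=\frac{P}{\sigma^2}\Big|h_0+\sum_{n=1}^N h_ne^{j\theta_n}\Big|^2 .
\end{equation}
Let $R_{\max}$ be the largest of these finitely many values.

A preference vector $\bH=(H_n(\varphi))_{n,\varphi}\in\mathbb R^{NK}$ determines the probabilities
\begin{equation}
\label{eq:softmax}
\pi_n(\varphi)=\frac{e^{H_n(\varphi)}}{\sum_{\psi\in\Phi_K}e^{H_n(\psi)}},
\qquad
p_{\bH}(\bth)=\prod_{n=1}^N\pi_n(\theta_n),
\end{equation}
and hence the expected SNR
\begin{equation}
R(\bH)=\sum_{\bth\in\Phi_K^N}p_{\bH}(\bth)\,\SNR(\bth)\in[0,R_{\max}].
\end{equation}
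Let $\bs(\bth,\bH)\in\mathbb R^{NK}$ be the vector whose $(n,\varphi)$ entry is $\mathbf 1\{\theta_n=\varphi\}-\pi_n(\varphi)$.

Gradient sampling starts from $\bH^1=\bm 0$ and uses prescribed learning rates $\gamma^t>0$. In block $t$, it draws $\bth^t$ from $p_{\bH^t}$ and sets
\begin{subequations}
\label{eq:update}
\begin{align}
\bg^t&=\big(\SNR(\bth^t)-\bar r^{t-1}\big)\,\bs(\bth^t,\bH^t),\\
\bH^{t+1}&=\bH^t+\gamma^t\bg^t,
\end{align}
\end{subequations}
where $\bar r^{t-1}$ is the mean of the first $t-1$ rewards and $\bar r^0=0$. Since $\bar r^{t-1}\in[0,R_{\max}]$, every entry $g^t_n(\varphi)$ of $\bg^t$ is at most $R_{\max}$ in absolute value.

\section{Review of Existing Arguments}
\label{sec:review}

This section serves only as motivation. Let $D_t$ be one partial derivative of $R$ evaluated at $\bH^t$. A standard telescoping argument gives $\sum_t\gamma^tD_t^2<\infty$ almost surely. If $\sum_t\gamma^t=\infty$, it follows that $\liminf_t|D_t|=0$. The difficulty is to show that $D_t$ has a limit.

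The route in \cite{liorabona} relies on the following lemma \cite[Proposition~2]{alber}, \cite[Lemma~A.5]{mairal}: if $\alpha_t,\beta_t\ge0$ satisfy $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t\beta_t<\infty$, and $|\beta_{t+1}-\beta_t|=O(\alpha_t)$, then $\beta_t\to0$. Its usual proof assumes the contrary, constructs infinitely many disjoint time intervals on which $\beta_t$ travels between two positive levels, and bounds from below the contribution of each interval to $\sum_t\alpha_t\beta_t$. An alternative proof and quantitative versions appear in \cite{neri}.

The route in \cite{bottou98} works with squares. An increment of $D_t^2$ is of size $O(\gamma^t|D_t|+(\gamma^t)^2)$, but summability of $\gamma^tD_t^2$ does not imply that of $\gamma^t|D_t|$, as the sequences $\gamma^t=1/t$ and $D_t=1/\log(t+1)$ show. One therefore passes to conditional expectations, and needs a martingale convergence theorem to return to individual trajectories.

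For the cube, the leading term of an increment is $O(\gamma^tD_t^2)$, which is exactly the quantity already known to be summable.

\section{Proposed Proof}
\label{sec:proof}

\subsection{One-Step Expansion}

Let $\mathcal P$ be the set of functions of $\bH$ that are polynomials in the probabilities $\pi_n(\varphi)$. Note that $R\in\mathcal P$. The next proposition collects all that we need about the algorithm. Its first part is the classical identity of Williams \cite{williams}, which is also derived in \cite{lai}.

\begin{proposition}
\label{prop:step}
The update \eqref{eq:update} satisfies $\E_t[\bg^t]=\nabla R(\bH^t)$. Moreover, every $F\in\mathcal P$ is bounded, has its partial derivatives in $\mathcal P$, and satisfies
\begin{equation}
\label{eq:taylor}
F(\bH^{t+1})-F(\bH^t)=\gamma^t\langle\nabla F(\bH^t),\bg^t\rangle+O\big((\gamma^t)^2\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
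The probabilities of RE $n$ depend only on its own preferences, and differentiating \eqref{eq:softmax} gives
\begin{equation}
\label{eq:derivative}
\frac{\partial\pi_n(\psi)}{\partial H_n(\varphi)}=\pi_n(\psi)\big(\mathbf 1\{\psi=\varphi\}-\pi_n(\varphi)\big).
\end{equation}
Hence $\nabla p_{\bH}(\bth)=p_{\bH}(\bth)\bs(\bth,\bH)$. These gradients sum to zero over $\bth$ because the probabilities sum to one. As $\bar r^{t-1}$ is determined by the history,
\begin{equation*}
\E_t[\bg^t]=\sum_{\bth}\big(\SNR(\bth)-\bar r^{t-1}\big)\nabla p_{\bH^t}(\bth)=\nabla R(\bH^t).
\end{equation*}

Members of $\mathcal P$ are bounded because $0\le\pi_n(\varphi)\le1$, and $\mathcal P$ is closed under differentiation by \eqref{eq:derivative}. Thus $F$ has bounded second derivatives. Since $\bg^t$ is bounded as well, \eqref{eq:taylor} is Taylor's formula.
\end{IEEEproof}

\subsection{Convergence Analysis}

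\begin{theorem}[Theorem~1 in \cite{lai}]
\label{thm:main}
Suppose that
\begin{equation}
\label{eq:RM}
\gamma^t>0,\qquad\sum_t\gamma^t=\infty,\qquad\sum_t(\gamma^t)^2<\infty .
\end{equation}
Then, almost surely, for all $n$ and $\varphi$,
\begin{equation}
\lim_{t\to\infty}\E_t[g^t_n(\varphi)]=\lim_{t\to\infty}\frac{\partial R}{\partial H_n(\varphi)}(\bH^t)=0 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We first apply \eqref{eq:taylor} to $F=R$. Taking expectations, using $\E_t[\bg^t]=\nabla R(\bH^t)$, and telescoping, we obtain
\begin{equation}
\label{eq:telescope}
\E\bigg[\sum_{t=1}^T\gamma^t\|\nabla R(\bH^t)\|^2\bigg]\le R_{\max}+C\sum_{t=1}^T(\gamma^t)^2 .
\end{equation}
The right side is bounded in $T$. By monotone convergence the full series has finite expectation, so almost surely
\begin{equation}
\label{eq:series}
\sum_t\gamma^t\|\nabla R(\bH^t)\|^2<\infty .
\end{equation}

Fix a sample path on which \eqref{eq:series} holds. Let $D=\partial R/\partial H_n(\varphi)$ and $D_t=D(\bH^t)$, and apply \eqref{eq:taylor} to $F=D^3\in\mathcal P$. Since $\nabla F=3D^2\nabla D$, and since $\nabla D$ and $\bg^t$ are bounded,
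\begin{equation}
\label{eq:cube}
\big|D_{t+1}^3-D_t^3\big|\le C'\big(\gamma^tD_t^2+(\gamma^t)^2\big).
\end{equation}
The right side is summable by \eqref{eq:series} and \eqref{eq:RM}. Therefore $D_t^3$ converges, and so does its real cube root $D_t=\E_t[g^t_n(\varphi)]$. The limit is zero because $\sum_t\gamma^tD_t^2<\infty$ while $\sum_t\gamma^t=\infty$.
\end{IEEEproof}

\begin{remark}
The formula for the SNR was never used. The proof holds for any real reward on $\Phi_K^N$, with $R_{\max}$ replaced by twice the largest absolute reward. In particular, it covers the SNR reduction and max--min fairness tasks in \cite{lai}.
\end{remark}

\section{Extensions}
\label{sec:extensions}

The proof of the main theorem is now complete. This section records two by-products.

\subsection{Finite-Time Stationarity}

Making the constant in \eqref{eq:telescope} explicit yields the finite-time bound, by the standard calculation \cite{bcn,multiplayer}.

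\begin{theorem}[Finite-time bound]
\label{thm:finite}
Let $L_R$ be a Lipschitz constant of $\nabla R$, which exists by Proposition~\ref{prop:step}. For any positive learning rates and any $1\le m\le T$,
\begin{equation}
\label{eq:finite}
\min_{1\le t\le T}\E\|\nabla R(\bH^t)\|^2\le
\frac{R_{\max}+L_RNR_{\max}^2\sum_{t=m}^T(\gamma^t)^2}{\sum_{t=m}^T\gamma^t}.
\end{equation}
If $\gamma^t=\eta/\sqrt T$ for $m\le t\le T$, the right side equals
\begin{equation}
\label{eq:rate}
\frac1{\sqrt T}\bigg(\frac{T}{T-m+1}\cdot\frac{R_{\max}}{\eta}+L_RNR_{\max}^2\eta\bigg).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The entries of $\bs(\bth,\bH)$ that belong to RE $n$ have squared sum $1-2\pi_n(\theta_n)+\sum_\varphi\pi_n(\varphi)^2\le2$. Hence $\|\bg^t\|^2\le2NR_{\max}^2$, and for $F=R$ the remainder in \eqref{eq:taylor} has absolute value at most
\begin{equation*}
\tfrac12L_R\|\gamma^t\bg^t\|^2\le L_RNR_{\max}^2(\gamma^t)^2 .
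\end{equation*}
Take expectations in \eqref{eq:taylor}, sum over $m\le t\le T$, and bound each $\E\|\nabla R(\bH^t)\|^2$ from below by the minimum. This gives \eqref{eq:finite}, and \eqref{eq:rate} follows by substitution.
\end{IEEEproof}

\begin{remark}
The case $m=2$ gives the general bound and the $O(1/\sqrt T)$ rate of \cite[Theorem~2]{lai}, where we read $L_R$ as the Lipschitz constant of the gradient. The explicit rate is printed there as $(R_{\max}/\eta+NR_{\max}^2\eta)/\sqrt T$, but the factor $L_R$ cannot be omitted. To see this, take $N=1$, $K=2$, and $h_0=h_1\ne0$, so that the two rewards are $R_{\max}$ and $0$. With probability $2^{1-t}$ the first $t-1$ rewards all vanish, and then $\bH^t=\bm0$ and $\|\nabla R(\bH^t)\|^2=R_{\max}^2/8$. The left side of \eqref{eq:finite} is thus at least $2^{-T-2}R_{\max}^2$ for all learning rates. For $\eta=R_{\max}^{-1/2}$ the printed expression equals $2R_{\max}^{3/2}/\sqrt T$, which is smaller when $P$ is large enough.
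\end{remark}

\subsection{Unbounded Noise}

Section~\ref{sec:proof} uses bounded updates and bounded higher derivatives. Truncating the gradient norm before cubing removes both requirements. We thereby obtain a direct proof of the following known result \cite{bt}, which contains the general principle invoked in \cite{lai}.

\begin{theorem}[General stochastic gradient ascent]
\label{thm:general}
Let $f:\mathbb R^d\to\mathbb R$ be bounded above and have an $L$-Lipschitz gradient. Let $\bx^{t+1}=\bx^t+\gamma^t\bv^t$, where $\bx^1$ and the learning rates are deterministic and \eqref{eq:RM} holds. Write $a_t=\|\nabla f(\bx^t)\|$, and suppose that
\begin{equation}
\E_t[\bv^t]=\nabla f(\bx^t),\qquad \E_t\|\bv^t\|^2\le B^2(1+a_t^2)
\end{equation}
for a constant $B>0$. Then $a_t\to0$ almost surely.
\end{theorem}

\begin{IEEEproof}
Since $\nabla f$ grows at most linearly, induction shows that $\bx^t$, $a_t$, and $\bv^t$ are square integrable, and hence that $f(\bx^t)$ is integrable. For all large $t$ we have $LB^2\gamma^t\le1$, and Taylor's formula then gives
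\begin{align*}
\E[f(\bx^{t+1})-f(\bx^t)]
&\ge\gamma^t\E[a_t^2]-\tfrac12LB^2(\gamma^t)^2\big(1+\E[a_t^2]\big)\\
&\ge\tfrac12\gamma^t\E[a_t^2]-\tfrac12LB^2(\gamma^t)^2 .
\end{align*}
Telescoping yields $\sum_t\gamma^t\E[a_t^2]<\infty$.

Let $b_t=\min\{a_t,1\}$ and $e_t=b_{t+1}-b_t$. Then $|e_t|\le L\gamma^t\|\bv^t\|$ and
\begin{equation*}
b_{t+1}^3-b_t^3=3b_t^2e_t+(2b_t+b_{t+1})e_t^2 .
\end{equation*}
Using $\E_t\|\bv^t\|\le B(1+a_t)$ and $b_t^2(1+a_t)\le2a_t^2$, we get
\begin{align*}
\E\big|b_{t+1}^3-b_t^3\big|\le{}&6LB\gamma^t\E[a_t^2]\\
&+3L^2B^2(\gamma^t)^2\big(1+\E[a_t^2]\big),
\end{align*}
which is summable. Thus $\sum_t|b_{t+1}^3-b_t^3|$ and $\sum_t\gamma^tb_t^2$ are both finite almost surely. The first series shows that $b_t$ converges, and the second that its limit is zero. Hence $a_t\to0$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

This work gives an elementary proof that gradient sampling for blind IRS beamforming is almost surely asymptotically stationary. Expanding the expected SNR shows that the squared gradient, weighted by the learning rates, is summable. Expanding the cube of a partial derivative shows that this same sum controls its total variation. The single inequality \eqref{eq:cube} thus replaces both the martingale convergence theorems and the excursion arguments of the earlier proofs.

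\end{document}
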